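\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\fn}[1]{\|#1\|_{\star}}

\title{How Many Photons Does Matrix Multiplication Take?\\ Tight Bounds for Passive Networks with Local Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Valiant multiplies $n\times n$ binary matrices in time and energy $\tilde O(n^2)$ by pouring a finely divisible material through an inert network. We determine how finely the material must divide in any scheme of the same shape. In such a scheme, a passive network with $\tilde O(n)$ ports is built from one matrix and run $\tilde O(n)$ times on inputs prepared from the other. Each entry of the exact product is decoded from polylogarithmically many readings, and each reading serves polylogarithmically many entries. Both matrices may be encoded arbitrarily. The number of quanta that must enter the network is $\tilde\Theta(n^4)$ for independently routed particles, $\tilde\Theta(n^3)$ for laser light, and $\tilde\Theta(n^{5/2}+\gamma n^3)$ for general quantum light with loss $\gamma\le 1/2$. The lower bounds use no complexity assumptions. The optical upper bounds assume ideal couplers and quadrature measurements, and retain the $\tilde O(n^2)$ runtime, including construction.
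\end{abstract}

\section{Introduction}

Imagine a machine that multiplies matrices by letting sand run through a maze of tubes. As the matrices grow, the sand is spread more thinly, and at some point the individual grains begin to matter. When does this happen? Could a cleverer maze, or an error-correcting code, postpone it? And would the answer change if the sand were replaced by light?

These questions are raised by the integer matrix multiplication algorithm of Valiant~\cite{Val24}. To compute $Ay$, it splits one unit of material into $n$ equal parts for each $j$ with $y_j=1$, and collects the $i$th part in channel $i$ whenever $A_{ij}=1$. Repeating this for $n$ vectors multiplies two matrices in time and energy $\tilde O(n^2)$. Valiant identifies the divisibility of the material as the main obstacle to scaling the construction, and observes that an optical version must fail by the time $1/n$ of a unit is a single photon. If a unit of energy buys $g$ indivisible quanta, this places the limit at $g\approx n$.
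\begin{quote}
\emph{Is this the true limit? How many quanta does a passive network need in order to multiply matrices exactly, if we may redesign the network, the encoding of the inputs, and the material itself?}
\end{quote}

We answer this for all schemes that share the outline of Valiant's, which we call \emph{local schemes} (Section~\ref{sec:model}). A passive network with $\tilde O(n)$ ports is built from $A$, and is run $\tilde O(n)$ times on inputs prepared from $B$. Each entry of $AB$ is decoded from polylogarithmically many readings, and each reading serves polylogarithmically many entries. The network, the inputs and the decoders may be chosen using unlimited computation.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assume}, the following table gives the least number of quanta with which a local scheme can multiply $n\times n$ binary matrices over the integers, and the least $g$ for which it can do so in time and energy $\tilde O(n^2)$.
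\begin{center}\upshape
\begin{tabular}{lll}
Material & Quanta entering the network & Least $g$\\ \hline
Independently routed grains & $\tilde\Theta(n^4)$ & $\tilde\Theta(n^2)$\\
Laser light & $\tilde\Theta(n^3)$ & $\tilde\Theta(n)$\\
Quantum light with loss $\gamma\in[0,1/2]$ & $\tilde\Theta(n^{5/2}+\gamma n^3)$ & $\tilde\Theta(\sqrt n+\gamma n)$
\end{tabular}
\end{center}
\end{theorem}

The threshold $g\approx n$ is therefore correct for laser light. For sand or incoherent light it is too optimistic by a factor of $n$, and no encoding repairs this. In a lossless network it can be beaten: squeezed light gives the exact product with $\tilde O(n^{-1/2})$ photons per scalar multiplication, and no other state of light does substantially better. A constant fraction of loss erases this gain. Finally, all three exponents exceed that of digital matrix multiplication, which is below $2.38$~\cite{CW90}. So if a quantum costs a fixed amount of energy, no local scheme asymptotically beats a conventional computer.

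Some restriction on the decoder is unavoidable. Without one, we could read all of $A$ out of the network using $O(n^2\log n)$ grains, and then multiply digitally. For a single matrix-vector product and a network with $\tilde O(n)$ ports, we show in Section~\ref{sec:joint} that this many grains are nearly necessary, even with adaptive inputs and unrestricted decoding, provided the controller stores at most $n^2/20$ bits about $A$.

\section{Related work}

There is a large engineering literature on noise in particular analog multipliers, including resistive crossbars~\cite{AQP16} and optical systems~\cite{HBS19}. The counts $n^4$ and $n^3$ are what such signal-to-noise estimates suggest when matrix entries are written directly into intensities or amplitudes. What is new in the first two rows of Theorem~\ref{thm:main} is the lower bound over all encodings. Hamerly et al.~\cite{HBS19} also consider squeezed light. They expect it to increase the energy of their architecture, since every vacuum port of its fan-out would need to be squeezed. Our network has only $\tilde O(n)$ ports in total.

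That squeezing improves interferometry goes back to Caves~\cite{Cav81}; see~\cite{ZZS18} for a multimode version. That loss cancels the asymptotic gain is well known in metrology~\cite{EMD11}. Those results concern the estimation of a continuous parameter, whereas our designer chooses a separate network for each of finitely many matrices. Marwah and Touchette~\cite{MT20} relate photon number to communication complexity by counting the dimensions of the accessible state space. Here, such a count would give only about $n$ photons per run, rather than $n^{3/2}$ or $n^2$.

Setting up a lossless interferometer for a given matrix usually requires a matrix decomposition, which is not known to fit in time $\tilde O(n^2)$. Nemkov and Straupe~\cite{NS25} study this tension between programming cost and energy, for exact deterministic programming. We avoid it using randomization and extrapolation. Crossbar meshes~\cite{HBS24} and operation in a perturbative regime~\cite{FSS26} have both been studied. We also borrow residue arithmetic, an old tool of optical computing~\cite{HTGI79}, and the random splitting of a matrix from~\cite{BLR93}.

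Our main lower bounds use the factorization norm method of Linial and Shraibman~\cite{LS09}. The work lies in bounding that norm by the number of quanta. Section~\ref{sec:joint} adapts the cell sampling idea of~\cite{PTW10}.

\section{Physical Assumptions}\label{sec:assume}

\subsection{Precision and Energy}
As in~\cite{Val24}, a component can be made, and a quantity measured, to accuracy $1/\mathrm{poly}(n)$ in polylogarithmic time and energy. Preparing the input at one port also has polylogarithmic cost, plus energy $1/g$ for each quantum inserted, in expectation. We count only quanta that enter the network. Light used inside a source or detector, such as a pump or reference beam, is treated as part of the cost of that port. This convention strengthens the lower bounds, and is an idealization in the upper bounds.

\subsection{Grains}
A network for grains is a nonnegative matrix $P$ whose columns sum to at most $1$. A grain inserted at inlet $u$ reaches outlet $o$ with probability $P_{ou}$, independently of all other grains, and is lost if it reaches no outlet. A detector counts grains exactly. This describes any network of memoryless splitters carrying particles that neither interact nor interfere with one another.

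\subsection{Light}
We use standard linear optics; see~\cite{WPG12}. Each port is one mode. A passive network is a complex matrix $U$ with $\|U\|\le1$. The annihilation operator of outlet $o$ is $\sum_u U_{ou}a_u$, plus a combination of auxiliary modes in the vacuum state. The network has \emph{loss $\gamma$} if $\|U\|^2\le 1-\gamma$. \emph{Laser light} is a mixture of coherent states. \emph{Quantum light} is an arbitrary state, which may be entangled across ports and runs. Any measurement is allowed.

The construction uses only the following facts about the quadrature $X=(a+a^\dagger)/\sqrt2$.
\begin{itemize}
\item For real $\lambda$ and $0<\sigma^2\le 1/2$, there is a squeezed state with $X\sim\mathcal N(\lambda,\sigma^2)$. Its mean photon number is $\frac12(\lambda^2+\sigma^2+\frac1{4\sigma^2}-1)\le\lambda^2+\sigma^{-2}$. For $\sigma^2=1/2$ it is a coherent state.
\item If $U$ is real and orthogonal, the network multiplies the vector of quadratures by $U$.
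\item Losing a fraction $\gamma$ of a mode replaces $X$ by $\sqrt{1-\gamma}\,X$ plus independent $\mathcal N(0,\gamma/2)$ noise.
\end{itemize}

\section{Integer Matrix Multiplication with Few Quanta}\label{sec:upper}

Throughout, $A,B\in\{0,1\}^{n\times n}$ and $n$ is sufficiently large. For grains, Valiant's network $P=A/n$ already suffices. For each column $y$ of $B$, pour $t=\lceil 50n^2\ln n\rceil$ grains into every inlet $j$ with $y_j=1$. The count at outlet $i$ has mean $t(Ay)_i/n$ and variance at most $t$. By Bernstein's inequality, it deviates by $t/(2n)$ or more with probability at most $2e^{-t/(10n^2)}\le 2n^{-5}$. Rounding thus recovers $AB$ from $O(n^4\log n)$ grains.

Squeezed light needs a different network. Each splitter of a tree admits vacuum noise through its unused port, and a network of trees has too many such ports to squeeze. We instead use a grid in which light is never discarded.

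\paragraph{The Crossbar.} Take $n$ vertical guides carrying light downward, and $n$ horizontal guides carrying it to the right. Let $W\in[-1,1]^{n\times n}$, and let $z$ be a parameter. Where row $i$ meets column $j$, place a coupler that acts on the horizontal and vertical amplitudes by
\[
(h,v)\mapsto(h\cos\theta_{ij}+v\sin\theta_{ij},\ -h\sin\theta_{ij}+v\cos\theta_{ij}),\qquad \theta_{ij}=zW_{ij}/\sqrt n .
\]
For real $z$ this is an orthogonal network with $2n$ inlets. Let $F(z)$ be its block from vertical inlets to horizontal outlets. Each entry of $F(z)$ is a sum over paths, where a path picks up a sine, up to sign, at each turn and a cosine at each other coupler. Hence $F$ is entire and $F'(0)=W/\sqrt n$.

Paths with several turns corrupt the product. Suppressing them by taking $z$ polynomially small would waste photons. We cancel them instead, by combining a few crossbars. Let $J=\lceil3\log_2n\rceil$, and for $l=\pm1,\dots,\pm J$ define
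\[
z_l=\frac lJ,\qquad c_l=\frac{(-1)^{l+1}J\,(J!)^2}{l\,(J-l)!\,(J+l)!}.
\]
These are the central difference weights: by Lagrange interpolation, $\sum_lc_lQ(z_l)=Q'(0)$ for every polynomial $Q$ of degree at most $2J$. Since $|c_l|\le J/|l|$, we have $\sum_l|c_l|\le2J^2$ and $\sum_lc_l^2\le4J^2$.

\begin{lemma}\label{lem:cross}
If the entries of $W$ are independent and symmetrically distributed, then with probability $1-O(n^{-3})$,
\[
\Big\|\sum_lc_lF(z_l)-W/\sqrt n\Big\|\le2J^2n^{-4}.
\]
\end{lemma}
\begin{proof}
Fix a complex $z$, and consider two different paths from the same inlet. At the coupler where they first separate, one has a sine and the other a cosine. The weight of one times the conjugate weight of the other is therefore odd in that entry of $W$, and has expectation zero.

At every coupler, $|\cos\theta|^2+|\sin\theta|^2=\cosh(2\operatorname{Im}\theta)\le e^{2|z|^2/n}$. A path meets fewer than $2n$ couplers, so the squared moduli of the weights of all paths from one inlet sum to at most $e^{4|z|^2}$. Thus $\E\|F(z)\|_{\mathrm F}^2\le ne^{4|z|^2}$.

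Write $F(z)=\sum_rF_rz^r$. Averaging over the circle $|z|=2$ gives $\E\sum_r4^r\|F_r\|_{\mathrm F}^2\le e^{16}n$. By Markov's inequality, with probability $1-O(n^{-3})$ we have $\|F_r\|\le n^22^{-r}$ for all $r$. In that case the terms of degree above $2J$ have total norm at most $n^24^{-J}\le n^{-4}$ on $[-1,1]$. The difference formula is exact on the remaining terms.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1/n\le\sigma^2\le1/2$. Suppose the couplers are lossless and each outlet loses a fraction $\gamma\le1/2$ of its light. Then $AB$ can be computed with probability $1-o(1)$ by a local scheme that uses
\[
M=\tilde O\big(n^3(\sigma^2+\gamma)+n^2\sigma^{-2}\big)
\]
photons, in states with quadrature variance $\sigma^2$. Including construction, the time is $\tilde O(n^2)$ and the energy is $\tilde O(n^2)+M/g$.
\end{theorem}

Taking $\sigma^2=1/2$ gives $\tilde O(n^3)$ photons of laser light. Taking $\sigma^2=n^{-1/2}$ gives $\tilde O(n^{5/2}+\gamma n^3)$.

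\begin{proof}
Choose $O(\log n)$ odd primes, each of size $O(\log n)$, whose product exceeds $n$. It suffices to compute $AB$ modulo each such prime $q$. Draw a matrix $R$ with independent uniform entries in $\{-\frac{q-1}2,\dots,\frac{q-1}2\}$, and let $R'\equiv A-R\pmod q$ have entries in the same range. Then $R'$ has the same distribution as $R$. We compute $RB$ exactly as follows, and treat $R'B$ in the same way.

Build the $2J$ crossbars with $W=R/q$ and $z=z_l$. For each column $y$ of $B$, feed every crossbar independent states of variance $\sigma^2$. The mean is $\lambda y_j$ at vertical inlet $j$, and $0$ at the horizontal inlets. An orthogonal matrix preserves the covariance $\sigma^2I$. The quadratures measured at the horizontal outlets of crossbar $l$ are therefore
\[
X^{(l)}\sim\mathcal N\big(\sqrt{1-\gamma}\,\lambda F(z_l)y,\ s^2I\big),\qquad s^2=(1-\gamma)\sigma^2+\gamma/2 .
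\]
Set $\lambda=36qJs\sqrt{n\ln n}$, and estimate $Ry$ by
\[
\frac{q\sqrt n}{\lambda\sqrt{1-\gamma}}\sum_lc_lX^{(l)} .
\]
When the conclusion of Lemma~\ref{lem:cross} holds, each coordinate has bias at most $2qJ^2n^{-3}=o(1)$. Its noise is Gaussian with standard deviation at most $3qJs\sqrt n/\lambda=1/(12\sqrt{\ln n})$, and so exceeds $1/4$ in magnitude with probability at most $2n^{-4}$. By a union bound, rounding gives all the products with probability $1-o(1)$.

There are $O(\log^2n)$ crossbars, which we regard as one network that is run $n$ times. Entry $(i,j)$ is decoded from horizontal outlet $i$ of each crossbar in run $j$, so the scheme is local. Each of the $\tilde O(n^2)$ uses of an inlet takes at most $\lambda^2+\sigma^{-2}$ photons, which gives the bound on $M$. Each of the $\tilde O(n^2)$ couplers is set from a single matrix entry, and each run takes time $\tilde O(n)$.

Inverse polynomial precision suffices throughout. In particular, an error of $n^{-6}$ in each angle leaves a crossbar orthogonal and moves it by at most $n^{-4}$ in norm, which adds $o(1)$ to the bias.
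\end{proof}

\paragraph{Practical Feasibility:} The squeezed scheme marks a limit of the model, and we do not propose it as hardware. Attaining $\tilde O(n^{5/2})$ photons needs loss $\tilde O(n^{-1/2})$, a requirement that Theorem~\ref{thm:light} shows every local scheme shares. Moreover, a conventional quadrature measurement uses a reference beam brighter than the signal, which our accounting omits.

\section{Abstracting Passive Multipliers}\label{sec:model}

Let $1\le k\le n^{1/10}$. A \emph{$k$-local scheme} consists of the following, where the network, notes, inputs and decoders may all depend on a shared random seed.
\begin{itemize}
\item From $A$, it builds a network with at most $kn$ inlets and $kn$ outlets. For each pair $(i,j)$ it may also write a \emph{note} of at most $n/\log n$ bits.
\item From $B$, it prepares the inputs for at most $kn$ runs of the network. A \emph{reading} is a pair consisting of a run and an outlet.
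\item Each pair $(i,j)$ has a fixed set $G_{ij}$ of at most $k$ readings, and each reading belongs to at most $k$ of these sets. A decoder is given $B$, the note for $(i,j)$, and the material that arrives in $G_{ij}$. For all $A$ and $B$, it must output $(AB)_{ij}$ with probability at least $9/10$.
\end{itemize}
The \emph{cost} $M$ is the expected number of quanta inserted in all runs, maximized over $B$. A scheme is \emph{local} if $k$ is polylogarithmic. Valiant's scheme has $k=1$, and that of Theorem~\ref{thm:upper} has $k=O(\log^2n)$. Neither uses notes.

\paragraph{Reduction to One Inner Product.} Call a run \emph{relevant} to $(i,j)$ if it contains a reading of $G_{ij}$. Let $I_{ij}$ be the expected number of quanta inserted in the relevant runs, and $K_{ij}$ the expected number that arrive in $G_{ij}$. For grains, also let $w_{ij}$ be the sum of $\sum_uP_{ou}$ over the readings in $G_{ij}$, where $o$ is the outlet of the reading.

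A run is relevant to at most $k^2n$ pairs, a reading serves at most $k$ pairs, and the entries of $P$ sum to at most $kn$. So for uniformly random $A,B,i,j$ and a random seed,
\[
\E I_{ij}\le k^2M/n,\qquad \E K_{ij}\le kM/n^2,\qquad \E w_{ij}\le k^3 .
\]
Let $x$ be row $i$ of $A$, and let $y$ be column $j$ of $B$. Since $\frac12+\frac38<1$, Markov's inequality lets us fix $i$, $j$, the seed, and all other rows of $A$ and columns of $B$ so that the following holds. Over uniform $x,y\in\{0,1\}^n$, the decoder errs with probability at most $1/5$, and
\begin{equation}\label{eq:avg}
\E I\le\bar m:=8k^2M/n,\qquad \E K\le\bar K:=\max(1,8kM/n^2),\qquad \E w\le8k^3 .
\end{equation}
We have dropped the subscripts. The network and the note now depend only on $x$, and the input depends only on $y$. Write $\kappa=|G|\le k$, and let $f(x,y)$ be the expectation of $(-1)^{\text{output}}$. Then
\[
\corr(f):=\big|\E_{x,y}\,f(x,y)(-1)^{x\cdot y}\big|\ge3/5 .
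\]

\paragraph{The Factorization Norm.} For a complex function $h(x,y)$, let $\fn h$ be the infimum of $\max_x\|p_x\|\cdot\max_y\|q_y\|$ over all vectors satisfying $h(x,y)=\langle p_x,q_y\rangle$. This is a norm, often written $\gamma_2$~\cite{LS09}. Taking tensor products shows that it is submultiplicative under pointwise products. For a function of $x$ alone, or of $y$ alone, it is the largest absolute value. The matrix $((-1)^{x\cdot y})$ has operator norm $2^{n/2}$, so
\begin{equation}\label{eq:disc}
\corr(h)\le2^{-n/2}\fn h .
\end{equation}
Our plan is to show that if $M$ is small, then $f$ is close on average to a function of small norm.

\section{Lower Bounds}

\subsection{Light}

\begin{theorem}\label{thm:light}
Every $k$-local scheme that uses quantum light and has loss $\gamma\ge0$ satisfies
\[
M=\Omega\Big(\frac{n^{5/2}}{k^2\sqrt{\log n}}+\frac{\gamma n^3}{k^3\log n}\Big).
\]
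If it uses laser light, then $M=\Omega(n^3/(k^3\log n))$, even without loss.
\end{theorem}

The idea is that loss removes the high frequencies from the output state, while each low frequency depends on $x$ and $y$ through a function of small norm. For a vector $\beta$, write $a(\beta)=\sum_u\bar\beta_ua_u$ and $D(\beta)=e^{a(\beta)^\dagger-a(\beta)}$. For a state $\rho$, define
\[
\Phi_\rho(\beta)=\Tr\big[\rho\,e^{a(\beta)^\dagger}e^{-a(\beta)}\big],\qquad\text{so that}\qquad \Tr[\rho D(\beta)]=e^{-|\beta|^2/2}\,\Phi_\rho(\beta).
\]
Since $D(\beta)$ is unitary, $|\Phi_\rho(\beta)|\le e^{|\beta|^2/2}$. If a passive network $V$ maps $\rho$ to $\rho'$, then $\Phi_{\rho'}(\xi)=\Phi_\rho(V^\dagger\xi)$, because the vacuum modes contribute a factor of $1$.

\begin{lemma}\label{lem:phi}
Let each $\rho_y$ be a positive operator of trace at most $1$, supported on states with at most $m$ photons. Let each $\beta_x$ be a vector with $|\beta_x|\le L$. Then the function $(x,y)\mapsto\Phi_{\rho_y}(\beta_x)$ has factorization norm at most $e^{2L\sqrt m}$.
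\end{lemma}
\begin{proof}
Let $\psi$ purify $\rho_y$, and put $\beta=\beta_x$. For a tuple of modes $\mathbf u=(u_1,\dots,u_r)$, write $a_{\mathbf u}=a_{u_1}\cdots a_{u_r}$ and $\beta_{\mathbf u}=\beta_{u_1}\cdots\beta_{u_r}$. Expanding the exponentials gives
\[
\Phi_{\rho_y}(\beta)=\sum_{r,s\le m}\frac{(-1)^s}{r!\,s!}\sum_{|\mathbf u|=r,\ |\mathbf v|=s}\beta_{\mathbf u}\bar\beta_{\mathbf v}\,\langle a_{\mathbf u}\psi,a_{\mathbf v}\psi\rangle .
\]
The inner sum pairs a vector depending on $x$, of norm at most $L^{r+s}$, with a vector depending on $y$. If $\hat N$ is the total photon number, then
\[
\sum_{|\mathbf u|=r}\|a_{\mathbf u}\psi\|^2=\langle\psi,\hat N(\hat N-1)\cdots(\hat N-r+1)\psi\rangle\le m^r .
\]
By Cauchy--Schwarz, the second vector therefore has norm at most $m^{(r+s)/2}$. The factorization norm is at most $\sum_{r,s}(L\sqrt m)^{r+s}/(r!\,s!)\le e^{2L\sqrt m}$.
\end{proof}

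\begin{proof}[Proof of Theorem~\ref{thm:light}]
We may assume $M\le n^3$. We change $f$ three times, each time by at most $1/10$ in average absolute value.

\emph{Adding loss.} Discard a further fraction $\delta=1/(800\bar K)$ of each mode of $G$. This channel has $(1-\delta)^{\hat N/2}$ as a Kraus operator. By Jensen's inequality, a purified state with $K$ expected photons in $G$ keeps squared fidelity at least $(1-\delta)^K\ge1-2\delta K$. It therefore moves by at most $2\sqrt{2\delta K}$ in trace norm. By~\eqref{eq:avg} and concavity, this averages to at most $1/10$. The matrix $V_x$ from the inlets of the relevant runs to $G$ now satisfies
\[
\|V_x\|^2\le1-\Gamma,\qquad\text{where }\Gamma=\max(\gamma,\delta).
\]

\emph{Bounding the photon number.} Let $m=\lfloor400\bar m\rfloor$, and let $\Pi$ project the inputs of the relevant runs onto at most $m$ photons in total. Replace their reduced state $\rho$ by $\rho_y=\Pi\rho\Pi$. The gentle measurement lemma~\cite{Wil17} states that $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\Tr[\Pi\rho]}$. By~\eqref{eq:avg}, Markov's inequality and concavity, this also averages to at most $1/10$.

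\emph{Removing high frequencies.} The output $\rho'$ on $G$ is now supported on a fixed space of dimension at most $d=(m+1)^k$. Our function is $\Tr[O\rho']$, where $O$ is the decoder's observable compressed to that space. It depends only on $y$ and the note, and $\|O\|_1\le d$. The Parseval identity for displacement operators~\cite{CG69} gives
\begin{equation}\label{eq:pars}
\Tr[O\rho']=\pi^{-\kappa}\int_{\mathbb C^\kappa}\Tr[OD(-\xi)]\;e^{-|\xi|^2/2}\,\Phi_{\rho_y}(V_x^\dagger\xi)\,d\xi .
\end{equation}
The integrand has modulus at most $d\,e^{-(|\xi|^2-|V_x^\dagger\xi|^2)/2}\le d\,e^{-\Gamma|\xi|^2/2}$. So the region $|\xi|>L$ contributes at most $d\,(4/\Gamma)^ke^{-\Gamma L^2/4}$. Since $m$ and $1/\Gamma$ are polynomially bounded, this is at most $1/10$ for some $L$ with
\[
L^2=O(k\log n/\Gamma).
\]
Let $h$ be the right side of~\eqref{eq:pars} restricted to $|\xi|\le L$. Then $\corr(h)\ge3/10$.

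We now bound $\fn h$. For fixed $\xi$, summing over the possible notes shows that $\Tr[OD(-\xi)]$ has factorization norm at most $2^{o(n)}d$. Lemma~\ref{lem:phi} applies with $\beta_x=V_x^\dagger\xi$, and $\pi^{-\kappa}\int e^{-|\xi|^2/2}d\xi=2^\kappa$. As $2^\kappa d=2^{o(n)}$, we obtain
\[
\fn h\le2^{o(n)}e^{2L\sqrt m}.
\]
By~\eqref{eq:disc}, $L^2m=\Omega(n^2)$. Since $m\le3200k^2M/n$, this means
\[
M=\Omega\big(\Gamma n^3/(k^3\log n)\big).
\]
Using $\Gamma\ge\gamma$ gives the second term of the theorem. For the first term we use $\Gamma\ge\delta$. If $\bar K>1$, then $\delta=n^2/(6400kM)$, and so $M^2=\Omega(n^5/(k^4\log n))$. If $\bar K=1$, then $\delta$ is a constant and the resulting bound is stronger.

For laser light, multiply all input amplitudes by $\sqrt2$ and replace $U$ by $U/\sqrt2$. The output state is unchanged, the cost doubles, and the network has loss $1/2$.
\end{proof}

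\subsection{Grains}

\begin{theorem}\label{thm:grain}
Every $k$-local scheme that uses grains satisfies $M=\Omega(n^4/(k^9\log^6n))$.
\end{theorem}

The extra factor of $n$ arises because a typical inlet sends only about a $1/n$ fraction of its grains to $G$, and interference cannot increase this fraction. We first show that such inlets produce nearly Poisson counts, and that Poisson probabilities are close to polynomials of low degree in the mean.

\begin{lemma}\label{lem:poi}
Suppose grains fall independently, and each lands in one of $\kappa$ given bins with total probability at most $\tau\le1/2$. Then the bin counts are within total variation distance $4\kappa\tau$ of independent Poisson variables with the same means.
\end{lemma}
\begin{proof}
We use two standard facts. A sum of independent Bernoulli variables is within distance $\max_tp_t$ of the Poisson law with the same mean, where the $p_t$ are their parameters~\cite{BH84}. Poisson laws with means $\Lambda$ and $\mu$ are within distance $|\sqrt\Lambda-\sqrt\mu|$, because their Hellinger affinity is $e^{-(\sqrt\Lambda-\sqrt\mu)^2/2}$.

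Let grain $t$ land in bin $1$ with probability $p_t$, and in one of the other bins with probability $q_t$. Put $\mu=\sum_tp_t$, which we may assume is positive. Condition on the contents of the other bins. Each remaining grain lands in bin $1$ independently, with probability $p_t/(1-q_t)\le2\tau$. So the first count is within $2\tau$ of a Poisson variable whose mean $\Lambda$ is the sum of these probabilities.

Now $\E\Lambda=\mu$ and $\operatorname{Var}\Lambda=\sum_tp_t^2q_t/(1-q_t)\le2\tau^2\mu$. Hence $\E|\sqrt\Lambda-\sqrt\mu|\le\E|\Lambda-\mu|/\sqrt\mu\le2\tau$. At a cost of $4\tau$, we may thus replace the first count by an independent Poisson variable of mean $\mu$. Induction on $\kappa$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cheb}
Let $\pi_N(\mu)=e^{-\mu}\mu^N/N!$ and $S\ge1$. On $[0,S]$ we have $\pi_N(\mu)=\sum_{r\ge0}b_rT_r(2\mu/S-1)$, where $T_r$ is the Chebyshev polynomial and $|b_r|\le32e^{-2r/\sqrt S}$.
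\end{lemma}
\begin{proof}
For complex $\zeta$, we have $|\pi_N(\zeta^2)|\le e^{|\zeta|^2-\operatorname{Re}\zeta^2}=e^{2(\operatorname{Im}\zeta)^2}$. The entire, even, $\pi$-periodic function $t\mapsto\pi_N(S\cos^2t)$ is therefore bounded by $e^{2\sinh^21}<16$ on the strip $|\operatorname{Im}t|\le1/\sqrt S$. Shifting the contour bounds its coefficient of $\cos2rt$ by $32e^{-2r/\sqrt S}$. Finally, $\cos2rt=T_r(2\cos^2t-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grain}]
We may assume that $M\le n^4$, and that any randomness in the amounts poured is part of the seed. Call a pair consisting of a relevant run and an inlet a \emph{source}. There are $p\le k^2n$ sources. Let $v_u(y)$ be the number of grains poured at source $u$, and let $p_{lu}(x)$ be the probability that such a grain reaches the reading $l\in G$. Thus $I=\sum_uv_u$ and $w=\sum_{l,u}p_{lu}$.

Put $m=\lfloor40\bar m\rfloor$. Set $f$ to zero for those $y$ with $I>m$, and for those $x$ with $w>320k^3$. By~\eqref{eq:avg}, this reduces the correlation by at most $1/20$. We work on the remaining rectangle, noting that extension by zero does not change the factorization norm.

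Let $\tau=k^3\log^2n/n$. Call $u$ \emph{heavy} if $\sum_lp_{lu}>\tau$. The set $H(x)$ of heavy sources has size at most $320n/\log^2n$. The other sources contribute to reading $l$ a count with mean
\[
\mu_l(x,y)=\sum_{u\notin H(x)}p_{lu}(x)\,v_u(y)\ \le\ S:=\max(1,\tau m)\ \le\ n^3 .
\]
This formula also shows that $\fn{\mu_l}\le\tau\sqrt p\cdot m\le S\sqrt p$. Replace these counts by independent Poisson variables, and discard the outcomes in which one exceeds $n^4$. By Lemma~\ref{lem:poi} and Markov's inequality, $f$ changes by $O(k\tau+k/n)=o(1)$. It becomes
\begin{equation}\label{eq:poi}
\sum_{N\in\{0,\dots,n^4\}^\kappa}O_N(x,y)\prod_{l\in G}\pi_{N_l}(\mu_l(x,y)).
\end{equation}
Here $O_N\in[-1,1]$ is the expectation of $(-1)^{\text{output}}$ when the sources outside $H$ contribute the counts $N$.

We claim that $\fn{O_N}\le2^{o(n)}$. Expand $O_N$ as a sum over the possible values of the note, the set $H$, the amounts poured at $H$, and the counts that $H$ contributes. The number of terms is
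\[
2^{O(n/\log n)}\cdot n^{O(n/\log^2n)}\cdot(m+1)^k=2^{o(n)} .
\]
Each term is a product of two factors of modulus at most $1$. The first depends only on $x$: it checks the note and $H$, and gives the probability of these counts for these amounts. The second depends only on $y$: it checks the amounts, and gives the decoder's expected sign. This proves the claim.

Next, truncate the expansion of Lemma~\ref{lem:cheb} at a degree $R=O(k\sqrt S\log n)$ for which the error on $[0,S]$ is at most $n^{-6k}$. Substituting these polynomials changes~\eqref{eq:poi} by at most $(n^4+1)^k\cdot2kn^{-6k}=o(1)$. Call the result $h$, so that $\corr(h)\ge1/2$.

The function $t=2\mu_l/S-1$ has $\fn t\le2\sqrt p+1$. The recurrence $T_{r+1}(t)=2tT_r(t)-T_{r-1}(t)$ gives $\fn{T_r(t)}\le(2\fn t+1)^r$. Each of the $\kappa$ polynomial factors in a term therefore has norm $n^{O(R)}$, and
\[
\fn h\le2^{o(n)}\exp\big(O(k^2\sqrt S\log^2n)\big).
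\]
By~\eqref{eq:disc}, $S=\Omega(n^2/(k^4\log^4n))$. In particular $S>1$, so $S=\tau m\le320k^5M\log^2n/n^2$. The theorem follows.
\end{proof}

Theorems~\ref{thm:light} and~\ref{thm:grain} match the constructions of Section~\ref{sec:upper}. Every scheme spends energy at least $M/g$, and those constructions spend $\tilde O(n^2)+M/g$. This proves Theorem~\ref{thm:main}.

\subsection{Unrestricted Decoding}\label{sec:joint}

For a single matrix-vector product, a weaker bound for grains survives without any locality. In the setting below, with $k$ polylogarithmic, it shows that energy $\tilde O(n)$ per vector requires $g=\tilde\Omega(n)$.

\begin{theorem}\label{thm:joint}
Suppose $A$ is encoded arbitrarily as a network for grains with at most $kn$ inlets and $kn$ outlets, where $k\le n^{1/10}$, together with a memory of at most $n^2/20$ bits. Given $y\in\{0,1\}^n$ and the memory, a controller adaptively inserts at most $m$ grains and sees where each one lands. If it outputs $Ay$ with probability at least $1/2$ for all $A$ and $y$, then $m=\Omega(n^2/(k\log^2n))$.
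\end{theorem}

This is nearly tight. Pouring $O(n\log n)$ grains into each inlet of the network $P=A/n$ reveals all of $A$ with high probability.

\begin{proof}
Suppose $m=\lfloor cn^2/(k\log^2n)\rfloor$ grains suffice, for a small constant $c$. For each inlet, draw in advance the list of outcomes of its successive grains, as a function of $A$ and a seed. The seed also supplies all other randomness.

Let $b=\lceil50m\log_2n/n\rceil$. At most $n/(50\log_2n)$ inlets receive more than $b$ grains. The \emph{profile} of an execution lists these inlets and the number of grains each receives. Since $knm<n^4$, there are at most $2^{n/10}$ profiles. So we can fix a seed and a profile such that, for uniform $A$ and $y$, the controller is correct and has this profile with probability at least $\eta=2^{-n/10-1}$.

Let $s(A)$ consist of the memory, the first $b$ outcomes at every inlet, and the longer prefixes named by the profile. For small enough $c$, its length is at most
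\[
n^2/20+(knb+m)\lceil\log_2(kn+1)\rceil\le n^2/9 .
\]
Every execution with our profile can be simulated from $s(A)$ and $y$. Hence some function of $s(A)$ and $y$ equals $Ay\bmod2$ with probability at least $\eta$. By Jensen's inequality, it is correct on all of $t=\lfloor n/2\rfloor$ independent uniform vectors with probability at least $\eta^t$.

On the other hand, substitute any fixed string for $s(A)$. If the $t$ vectors have rank $r$ over $\mathbb F_2$, the resulting predictions are all correct for at most a $2^{-nr}$ fraction of matrices $A$. Each vector lies in the span of its predecessors with probability at most $2^{t-n}$, so $\E\,2^{-nr}\le(2^{-n}+2^{t-n})^t\le2^{(1-n/2)t}$. A union bound over the strings gives $\eta^t\le2^{n^2/9}2^{(1-n/2)t}$. Thus $\eta\le2^{-n/4}$, a contradiction.
\end{proof}

\section{Concluding Thoughts}

Sand and light are interchangeable in Valiant's algorithm as long as both are continuous. Once they are quantized, their costs in a local scheme differ by polynomial factors, whatever encoding is used. A fine-grained theory of time and energy should therefore specify the statistics of its material, as well as how finely it divides.

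Our bounds leave room for devices of other shapes. These include splitters with memory, amplifiers, networks that are reconfigured according to $B$, and networks with far more than $n$ ports. They also do not address approximate or Boolean products. The question we would most like to see settled is whether Theorem~\ref{thm:joint} holds for laser light: can a code spread across all $\tilde O(n)$ detectors deliver an exact matrix-vector product from $n^{2-\Omega(1)}$ photons?

\end{document}
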